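# AN EXPONENTIAL LOWER BOUND FOR THE IMPLICIT GRADIENT METHOD WITH ARBITRARY BOUNDED STEP SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the implicit gradient method can need exponentially many iterations on bilevel problems with a *strongly convex, linearly constrained* lower level, however its step sizes are chosen below an exponentially large cap. For every $N$ we construct a single problem with an affine upper-level objective and a fixed (very large) number of upper-level variables. Its lower level is a quadratic program in $O(N)$ nonnegative variables, with condition number polynomial in $N$. From *every* starting point in the unit ball, and for *every* sequence of step sizes in $[0,2^N]$, none of the first $2^N$ iterates is Goldstein stationary to a certain fixed accuracy. The step sizes may be chosen with full knowledge of the problem, and at a kink any limit of gradients may be used. The bound extends to nonnegative combinations of the last $r$ gradients, at an accuracy inverse polynomial in $r$. A limit of the construction is a Lipschitz function that tends to $+\infty$ along every gradient descent sequence with non-summable step sizes.

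**Index Terms–** constrained bilevel optimization, implicit gradient, lower bounds

## 1. INTRODUCTION

In a bilevel problem, one optimization problem is solved subject to the optimality of another. This structure appears in hyperparameter tuning, adversarial training and toll setting [1, 2]. We study the linearly constrained class considered by Tsaknakis, Khanduri and Hong [1]:

$$\min_{x\in\mathbb R^n}\ \big\{F(x):=f(x,y^*(x))\big\},\tag{1a}$$

$$y^*(x)=\arg\min_{y\in\mathbb R^m}\big\{g(x,y)\ \big|\ Ay\le b\big\}.\tag{1b}$$

Here $f$ and $g$ are smooth and $g$ is strongly convex in $y$. We call (1a) the *upper level (UL)* and (1b) the *lower level (LL)*. Wherever $y^*$ is differentiable, the *implicit gradient* is

$$\nabla F(x)=\nabla_xf(x,y^*(x))+[\nabla y^*(x)]^T\nabla_yf(x,y^*(x)).\tag{2}$$

The implicit gradient method (**IG**) of [1] evaluates (2) from the KKT conditions of (1b) and sets $x_{t+1}=x_t-\beta_t\nabla F(x_t)$.

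The $O(1/T)$ rate in [1] assumes linearly independent active constraints and strict complementarity at every $x$. The active set is then locally constant, and hence the same for all $x$. If the active set changes, $F$ may have kinks, and the usual target is Goldstein stationarity [3, 4]. Let $\partial_\delta F(x)$ be the convex hull of the Clarke subgradients at points within distance $\delta$ of $x$. The point $x$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta F(x))\le\epsilon$.

We ask whether a good choice of step sizes makes **IG** efficient when the active set is allowed to change.

**Prior Works.** The restrictiveness of assuming regularity at every $x$ is studied in [5]. Later algorithms for (1) modify the method. The algorithm of [6] perturbs the LL problem, and its finite-time guarantees require (weak) convexity of $F$. The algorithms of [7, 8] reach Goldstein stationarity in polynomially many iterations by averaging many gradient estimates, following [4, 9]. For Lipschitz functions, the resulting rate $\delta^{-1}\epsilon^{-3}$ is optimal [10].

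The unmodified subgradient method is known to converge asymptotically on semialgebraic functions when its iterates are bounded [11]. Rates with function-dependent constants were obtained recently in [12].

The negative results we know concern a particular rule or trajectory, or choose the function after the algorithm. Wolfe's example [13] defeats exact line search. The works [14, 15] construct Lipschitz functions together with particular subgradient sequences that misbehave. The lower bounds of [16, 17] apply to deterministic black-box algorithms and grow with the dimension. The bound of [18] allows randomization, but concerns a stronger notion of stationarity. None of these excludes a randomized step-size rule, or a rule that inspects the problem data, from reaching Goldstein stationarity quickly.

**Contributions.** We bound the length of *every* gradient descent path, with steps at most $2^N$, from the unit ball to an approximately stationary point.

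- Theorem 1 gives one instance of (1), with $O(N)$ constraints, on which all such paths have more than $2^N$ steps. The UL dimension and the accuracy do not depend on $N$. The bound tolerates small gradient errors and nonnegative combinations of a fixed number $r$ of recent gradients.
- Theorem 2 gives a Lipschitz function on which gradient descent with non-summable steps diverges to $+\infty$ from every starting point. Here the steps need no cap.
- Theorem 1 shows that memory $r$ of order $\epsilon^{-1/13}$ is insufficient at accuracy $\epsilon$. An argument from [9] shows that memory of order $\epsilon^{-2}$ suffices (Section 3).

The constants are astronomically large, and we have not tried to optimize them.

### 1.1. Methods Covered

Let $\partial_BF(x)$ be the set of limits of $\nabla F(x')$ as $x'\to x$ through points of differentiability.

**Definition 1.** *A run with memory $r$ and error $\epsilon$ is a sequence*

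$$x_{t+1}=x_t-\beta_t(\bar d_t+\xi_t),\qquad \bar d_t\in\operatorname{conv}\{d_s:\max(0,t-r+1)\le s\le t\},\tag{3}$$

*where $d_s\in\partial_BF(x_s)$, $\beta_t\ge0$ and $\|\xi_t\|\le\epsilon$.*

The definition says nothing about how these choices are made. We give three examples.

**Step-size rules.** The case $r=1$ contains constant and diminishing steps, line searches, Polyak steps, norm-based adaptive steps and random steps. It also contains the best sequence in hindsight.

**Inexact gradients.** The vectors $\xi_t$ model bounded noise or numerical error, which may be adversarial.

**Momentum.** Let $\tilde d_0=d_0$ and $\tilde d_t=\mu_t\tilde d_{t-1}+(1-\mu_t)d_t$, with $0\le\mu_t\le\mu<1$. If $F$ is 1-Lipschitz, then $x_{t+1}=x_t-\beta_t\tilde d_t$ is a run with memory $r$ and error $2\mu^r$. For each fixed $\mu$, our theorems therefore apply once $r$ is large enough.

## 2. THE PROPOSED CONSTRUCTION AND ANALYSIS

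### 2.1. Implicit Gradient

We first show how to realize piecewise affine functions exactly in the form (1).

A *circuit* is a directed acyclic graph whose sources are the coordinates of $x$. Every other node computes either an affine function of its predecessors or the absolute value of one predecessor. In the second case the edge has weight 1. The *gain* $\Gamma$ is the sum, over all directed paths including those of length zero, of the product of the absolute edge weights.

The next lemma combines the abs-normal form [19] with the classical reformulation of a complementarity problem as a quadratic program [20].

**Lemma 1** (Exact Realization). *Suppose $F$ is computed by a circuit with $s$ absolute values and gain $\Gamma$. Then $F$ is the implicit function of a problem (1) with $f$ affine, $g$ quadratic and strongly convex in $y$, $m=2s$, and constraints $y\ge0$. The norms $\|\nabla f\|$, $\|\nabla^2g\|$ and $\|(\nabla^2_{yy}g)^{-1}\|$ are bounded by a fixed polynomial in $\Gamma$.*

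*Proof.* Let $z(x)\in\mathbb R^s$ list the arguments of the absolute values. Eliminating the affine nodes gives

$$z=C|z|+Bx+c,\qquad F(x)=a^T|z|+a_0^Tx+c_0,$$

with $C$ strictly lower triangular. Absolute values are taken entrywise. The entries of each of $(I-|C|)^{-1}$, $|B|$, $|a|$ and $|a_0|$ sum to at most $\Gamma$.

Set $\psi=(I-|C|)^{-1}\mathbf 1$, $\zeta=(I-|C|^T)^{-1}\mathbf 1$ and $\nu=1-1/\Gamma$. The entries of $\psi$ and $\zeta$ lie in $[1,\Gamma]$, so $|C|\psi\le\nu\psi$ and $|C|^T\zeta\le\nu\zeta$. Let $\langle\cdot,\cdot\rangle_*$ be the inner product with weights $\zeta_i/\psi_i\in[1/\Gamma,\Gamma]$. By Cauchy–Schwarz, every vector $z$ satisfies

$$\|Cz\|_*^2\le\sum_i\frac{\zeta_i}{\psi_i}(|C|\psi)_i\sum_j|C_{ij}|\frac{z_j^2}{\psi_j}\le\nu^2\|z\|_*^2 .$$

For $y=(y^+,y^-)$, define

$$f=a^T(y^++y^-)+a_0^Tx+c_0,$$

$$g=4\langle y^+,y^-\rangle_*+(\Gamma+1)\big\|y^+-y^--C(y^++y^-)-Bx-c\big\|_*^2 .$$

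Write $\sigma=y^++y^-$, $z=y^+-y^-$ and $e=z-C\sigma$. The part of $g$ that is quadratic in $y$ is

$$Q=\|\sigma\|_*^2-\|z\|_*^2+(\Gamma+1)\|e\|_*^2.$$

By convexity, $\|z\|_*^2\le(\nu\|\sigma\|_*+\|e\|_*)^2\le\nu\|\sigma\|_*^2+\Gamma\|e\|_*^2$. Hence

$$Q\ge\frac{\|\sigma\|_*^2}{\Gamma}+\|e\|_*^2\ge\frac{\|\sigma\|_*^2+\|z\|_*^2}{3\Gamma}\ge\frac{2\|y\|^2}{3\Gamma^2}.$$

This proves strong convexity. The bounds on $\nabla f$ and $\nabla^2g$ follow from the bounds on the coefficients.

Finally, $g\ge0$ on $\{y\ge0\}$, and $g=0$ when $y^\pm$ are the positive and negative parts of $z(x)$. That point is therefore $y^*(x)$, and $f(x,y^*(x))=F(x)$. □

**Remark 1.** *On these instances, **IG** is a run with memory 1 and error 0 as long as it avoids finitely many hyperplanes. Indeed, off those hyperplanes $y^*$ is locally affine. Its zero coordinates have zero derivative because they are nonnegative, and the multipliers of its positive coordinates vanish nearby. So $\nabla y^*$ solves the linear system in [1, Lemma 1]. That system depends on the LL solution only through its active set, which [1] assumes is identified exactly. For any prescribed step sizes, almost every $x_0$ avoids the hyperplanes forever, since $x_t-x_0$ has finitely many possible values.*

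### 2.2. Main Results

**Theorem 1** (Exponential Lower Bound). *For every integer $r\ge1$ there are a dimension $n=O(r^9)$ and an accuracy $\epsilon=\Omega(r^{-13})$ with the following property. For every integer $N\ge1$ there is an instance of (1), with rational data of length polynomial in $r$ and $N$, such that:*

1. *The function $f$ is affine, $g$ is quadratic and strongly convex in $y$, the constraints are $y\ge0$, and $m\le\operatorname{poly}(r)\,N$. The norms $\|\nabla f\|$, $\|\nabla^2g\|$ and $\|(\nabla^2_{yy}g)^{-1}\|$ are at most $\operatorname{poly}(r,N)$.*
2. *The function $F$ is 1-Lipschitz, $\min F=0$, and $F\le1$ on the unit ball.*
3. *Every run with memory $r$, error $\epsilon$, $\|x_0\|\le1$ and step sizes in $[0,2^N]$ satisfies, for all $T\le2^N$,*

$$\operatorname{dist}\big(0,\partial_1F(x_T)\big)>\epsilon\qquad\text{and}\qquad F(x_T)\ge\epsilon+\epsilon^2\sum_{t<T}\beta_t .$$

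These instances satisfy all the assumptions of [1] except strict complementarity at every $x$ and smoothness of $F$.

**Theorem 2** (Ascent from Every Point). *For the same $r,n,\epsilon$ there is a 1-Lipschitz function $F:\mathbb R^n\to\mathbb R$ with $\min F=0$ such that every run with memory $r$ and error $\epsilon$ satisfies*

$$F(x_T)\ge\epsilon^2\sum_{t<T}\beta_t-\|x_0\|\qquad\text{for all }T.$$

*The starting point and the nonnegative step sizes are unrestricted.*

The function in Theorem 2 has infinitely many affine pieces, and we do not claim that it has the form (1).

The construction has three parts.

1. A term $\max_iu_i$ makes each step lower a few coordinates quickly while the others rise slowly. This is the dynamics of list scheduling [21], with the step sizes as job lengths.
2. The rising coordinates push other variables forward through an asymmetric sawtooth, as in a ratchet [22].
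3. This forward motion increases the objective faster than descent decreases it.

The main work is to show that no choice of step sizes can stall the second part.

### 2.3. The Implicit Function

**Parameters.** Let $\ell$ be the least positive integer with $2^\ell\ge2^{55}\ell^6r^4$, and set

$$M=2^\ell,\qquad \alpha=2^{-12}\ell^{-2},\qquad R=160\ell,\qquad K=2^{26}\ell^3r,\qquad \epsilon=\frac{\alpha}{2M^3}.$$

Then $\ell=O(\log 2r)$, $M=O(r^4\ell^6)$ and $\epsilon=\Omega(r^{-13})$. We will use the inequalities

$$M\ge8K^2r^2,\qquad K\ge 72Rr/\alpha,\qquad K\ge40\ell r.\tag{4}$$

Identify $\{1,\dots,M\}$ with the field $\mathbb F_M$. For $0\le l<\ell$, fix a subset $V_l$ of size $2^l$. Let $\mathcal S$ be the family, counted with multiplicity, of the sets $aV_l+a'$ with $a\ne0$, $a'\in\mathbb F_M$ and $0\le l<\ell$. It has $P=\ell M(M-1)$ members.

**Variables.** Write $x=(v,M^{-2}p,q)$, with $v\in\mathbb R^M$, $p\in\mathbb R^{\mathcal S}$ and $q\in\mathbb R$. Thus $n=M+P+1=O(r^9)$. Let $u$ be $v$ minus its mean, so that $\sum_iu_i=0$. Define

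$$\theta=-\min_iu_i\ge0,\qquad \phi_S=p_S-\min_{i\in S}u_i,\qquad \bar p=\frac1P\sum_{S}p_S,\qquad E=\bar p-q+\theta+3M^2 .$$

**Sawtooth.** Let $\rho(z)=\operatorname{dist}(z,\mathbb Z)$ and

$$\omega(z)=\tfrac12\min\Big\{\alpha\big(\rho(z-\tfrac13)-\rho(z)+\tfrac13\big),\ 3\big(\rho(z-\tfrac13)+\rho(z)-\tfrac13\big)\Big\}.$$

This function is 1-periodic. It equals $0$ on $[0,\frac12]$, $\alpha(z-\frac12)$ on $[\frac12,\frac56]$, and $\min\{\alpha/3,\,3(1-z)\}$ on $[\frac56,1]$. Its slope is at most $\alpha$ everywhere and equals $-3$ on $(1-\alpha/9,1)$.

Let $\chi(z)=[\min\{z-\frac12,\,9-z\}]_+$. For $J\in\mathbb N\cup\{\infty\}$, let $\hat\phi$ be $\phi$ clipped to $[-4^J,4^J]$, and set

$$W(\phi,\theta)=\sum_{j\in\mathbb Z,\ |j|\le J}4^j\min\big\{\omega(4^{-j}\hat\phi),\ \chi(4^{-j}\theta/R)\big\}.$$

Near any $\theta>0$ at most three terms are nonzero, and $0\le W\le\theta$. Hence $W$ is Lipschitz, and almost everywhere

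$$-9\le\partial_\phi W\le3\alpha,\qquad|\partial_\theta W|\le1.\tag{5}$$

**Objective.** We define $F=\Phi/(2M)$, where

$$\Phi(x)=M\max_iu_i+M^{-4}\sum_{S\in\mathcal S}W(\phi_S,\theta)+\alpha PM^{-4}[E]_+ .\tag{6}$$

**Lemma 2** (Regularity and Size). *The function $F$ satisfies part 2 of Theorem 1. If $J<\infty$, it is computed by a circuit with $O(PM+PJ)$ absolute values and gain $(MJ)^{O(1)}$.*

*Proof.* The first term of (6) is $M$-Lipschitz. By (5), the sum of the other terms has Lipschitz constants at most $11PM^{-4}$, $10\sqrt P\,M^{-2}$ and $\alpha PM^{-4}$ in the three blocks of $x$. Each is at most $1/4$, so $\Phi$ is $(M+1)$-Lipschitz. Also $\Phi\ge0$ and $\Phi(0)\le3\alpha\ell\le1$, while $\Phi=0$ when $u=0$ and $E\le0$. This proves part 2.

For the circuit, we use repeated folding as in [23]. The functions $\rho_\Lambda(z)=\operatorname{dist}(z,\Lambda\mathbb Z)$ satisfy

$$\rho_{\Lambda/2}=\Lambda/4-|\rho_\Lambda-\Lambda/4|,\qquad\text{and}\qquad\rho_\Lambda(z)=|z|\ \text{ for }|z|\le\Lambda/2.$$

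For each $S$, run this recursion from $\Lambda=4^{J+1}$ down to $4^{-J}$ on the two inputs $\hat\phi_S$ and $\hat\phi_S-4^J/3$. For $j\le J$ we have $4^J/3\equiv4^j/3\pmod{4^j}$. So the two chains supply both triangle waves needed at every scale. Each term of $W$ then takes $O(1)$ more nodes, and the powers $4^j$ appear only in additive constants.

Compute all sums, minima and maxima by balanced binary trees, using $\min\{a,a'\}=(a+a'-|a-a'|)/2$. This gives the stated number of absolute values.

Within a chain, each node has one predecessor, with weight $\pm1$. Outside the chains, a path has $O(\log(MJ))$ nodes, each with at most three predecessors. So there are $(MJ)^{O(1)}$ paths. On each path, $O(1)$ weights exceed 1 in absolute value, and these are at most $M^2$. The bound on the gain follows. □

### 2.4. Analysis of an Arbitrary Run

Fix a run $x_0,\dots,x_T$ for $F$ with memory $r$ and error $\epsilon$. It is also a run for $\Phi$, with step sizes $\eta_t=\beta_t/(2M)$ and error $\alpha M^{-2}$. The *length* of a set of steps is the sum of their $\eta_t$, and we put $\tau_t=\sum_{s<t}\eta_s$.

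From Lemma 6 onward we assume

$$\|x_t\|<4^J/(2M^2)\qquad(0\le t\le T).\tag{7}$$

This condition is vacuous if $J=\infty$. It implies $|\phi_S|<4^J$ and $\theta<4^J$ along the run.

Say that $S$ is *on a ramp* at $x$ if $|\phi_S|<4^J$ and, for some $\Lambda=4^j$ with $|j|\le J$ and some $z\in\Lambda\mathbb Z$,

$$\tfrac34\le\frac{\theta}{R\Lambda}\le8,\qquad z-\frac{\alpha\Lambda}9<\phi_S<z .$$

**Lemma 3** (One Step). *For every $t$:*

1. *We have $u_{t+1,i}-u_{t,i}=\eta_t(e_{t,i}-Mw_{t,i})$, where $e_{t,i}\in[\frac12,\frac32]$ and $w_t$ is a probability vector with at most $r$ nonzero entries. Moreover, $w_{t,i}=0$ if $u_i<0$ at each of the last $r$ iterates.*
2. *We have $p_{t+1,S}-p_{t,S}\ge-5\alpha\eta_t$ and $q_{t+1}-q_t\le\alpha\eta_t$.*
3. *If $S$ is on a ramp at each of the last $r$ iterates, then $p_{t+1,S}-p_{t,S}\ge2\eta_t$.*

*Proof.* Call $x$ generic if $\theta>0$ and all the piecewise affine functions used in (6) are affine near $x$. The function $\Phi$ is locally piecewise affine on $\{\theta>0\}$. It is not differentiable where $\theta=0$, because the other terms are $\frac14$-Lipschitz in $v$ and cannot cancel the kink of $M\max_iu_i$. Hence every element of $\partial_B\Phi$ is a limit of gradients at generic points.

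At a generic point, the gradient has the following form.

- Its $v$-block is within distance $\frac14$ of $M\mathbf e_i-\mathbf 1$, where $u_i=\max_ju_j\ge0$.
- Its entry for $S$, multiplied by $M^2$, is $\partial_\phi W+\alpha\mathbf 1_{E>0}\le4\alpha$.
- Its $q$-entry is at least $-\alpha PM^{-4}$.

Near a point where $S$ is on a ramp, the term of $W$ at scale $\Lambda$ has $\chi>\omega$, so its slope in $\phi$ is $-3$. There the bound $4\alpha$ improves to $-3+3\alpha$.

These properties pass to limits. Now average over the last $r$ iterates and add the error. The error changes each $u_i$ by at most $\eta_t/4$, each $p_S$ by at most $\alpha\eta_t$, and $q$ by at most $\alpha M^{-2}\eta_t$. The three claims follow. □

We divide the steps into consecutive *phases*. Suppose a phase starts at $t_0$, and write $\bar\theta=\theta_{t_0}$. It ends with the first step $t\ge t_0$ for which at least one of the following holds:

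$$\text{(a) }\ \eta_t>\bar\theta/K,\qquad\text{(b) }\ \theta_{t+1}>2\bar\theta,\qquad\text{(c) }\ \tau_{t+1}-\tau_{t_0}\ge\bar\theta/8 .$$

The phase is *aborted* if (a) or (b) holds at that step, and *complete* otherwise. The last phase may be unfinished at time $T$. Unless (a) holds, a phase has length at most $\bar\theta/8+\bar\theta/K\le\bar\theta/6$.

The next lemma shows that, up to boundary terms, complete phases make up at least half of any run.

**Lemma 4** (Complete Phases). *The total length $L_c$ of the complete phases satisfies*

$$2L_c\ge\tau_T-\theta_T-\|x_0\|.$$

*Proof.* Let $k=4Kr\le M$. Let $H\ge0$ be the mean of the $k$ largest entries of $u$, and set $\Psi=\theta-H$. By Lemma 3, step $t$ lowers $\theta$ by at most $\frac32\eta_t$ and raises $H$ by at most $\frac32\eta_t$. So over any phase of length $L$, $\Psi$ decreases by at most $3L$.

We claim that over an aborted phase, $\Psi$ *increases* by at least $3L$.

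If (b) holds and (a) does not, then $\theta$ increases by at least $\bar\theta\ge6L$, which proves the claim.

Suppose (a) holds at the last step $t$, and write $\eta=\eta_t$. Then $\bar\theta<K\eta$ and $L\le K\eta/8+\eta\le K\eta/6$. If $\theta_{t+1}\ge2K\eta$, then $\theta$ increases by at least $K\eta\ge6L$, and the claim follows again.

The remaining case is $\theta_{t+1}<2K\eta$. The numbers $u_{t+1,j}+\theta_{t+1}$ are nonnegative and sum to $M\theta_{t+1}$. Hence the $k$-th largest entry of $u_{t+1}$ exceeds the smallest entry by at most

$$M\theta_{t+1}/k\le M\eta/(2r).$$

Choose $i$ with $w_{t,i}\ge1/r$. Let $I$ index the $k$ largest entries of $u_{t+1}$, and if $i\notin I$, replace the smallest of them by $i$. By Lemma 3,

$$kH_t\ge\sum_{j\in I}u_{t,j}\ge\sum_{j\in I}u_{t+1,j}+\frac{M\eta}r-\frac32k\eta\ge kH_{t+1}+\frac{M\eta}{2r}-\frac32k\eta .$$

By (4), $M/(2rk)\ge K$, so $H_{t+1}\le H_t+\frac32\eta-K\eta$. Over the phase, $\Psi$ therefore increases by at least $K\eta-3L\ge3L$. This proves the claim.

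An unfinished phase of length $L_u$ has $L_u\le\bar\theta/8$, so $\theta_T\ge\bar\theta-\frac32L_u\ge4L_u$. Also $\Psi_T\le\theta_T$ and $\Psi_0\ge-\|x_0\|$. Summing over the phases gives

$$\theta_T+\|x_0\|\ge3(\tau_T-L_c-L_u)-3(L_c+L_u).$$

Substituting $L_u\le\theta_T/4$ proves the lemma. □

In a complete phase, we only know that one coordinate of $u$ rises steadily. The family $\mathcal S$ turns this into progress for a fraction of order $1/\ell$ of all the variables $p_S$. The argument is the isolation lemma of Valiant and Vazirani [24].

**Lemma 5** (Isolation). *Let $\emptyset\ne D\subseteq D'\subseteq\mathbb F_M$ with $|D'|\le2|D|$. For at least a fraction $1/(16\ell)$ of the sets $S\in\mathcal S$, the intersection $S\cap D'$ is a single element of $D$.*

*Proof.* If $|D|>M/4$, more than a quarter of the sets with $l=0$ qualify.

Otherwise choose $l$ so that $\pi=2^l/M$ satisfies $\frac18<|D|\pi\le\frac14$. A random invertible affine map of $\mathbb F_M$ sends two distinct points to a uniformly random pair of distinct points. So a random set at level $l$ contains a given point with probability $\pi$, and two given points with probability at most $\pi^2$. It qualifies with probability at least

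$$|D|\big(\pi-|D'|\pi^2\big)\ge\tfrac18\cdot\tfrac12 .$$

Each level makes up a fraction $1/\ell$ of $\mathcal S$. □

**Lemma 6** (Forced Motion). *Assume (7). Over a complete phase of length $L$, the mean $\bar p$ increases by at least $11\alpha L-4^{-J}$.*

*Proof.* We have $\bar\theta/8\le L\le\bar\theta/6$. If $\bar\theta=0$ or $\bar\theta<R4^{-J}$, then $16\alpha L\le4^{-J}$, and part 2 of Lemma 3 suffices.

Otherwise, by (7), there is $\Lambda=4^j$ with $|j|\le J$ and $R\Lambda\le\bar\theta<4R\Lambda$. Throughout the phase $\frac34\bar\theta\le\theta_t\le2\bar\theta$, so

$$\tfrac34\le\theta_t/(R\Lambda)\le8.\tag{8}$$

*Step 1: many minima rise steadily.* For $t$ in the phase, let

$$D_t=\big\{i:\ u_{t,i}\le-\bar\theta+\tfrac32(\tau_t-\tau_{t_0})\big\}.$$

The set $D_{t_0}$ is nonempty, and by Lemma 3 the sets $D_t$ increase with $t$. Every $i\in D_t$ has $u_{t,i}<0$.

All steps of the phase are at most $\bar\theta/K\le\bar\theta/(40\ell r)$. So we can greedily cut out $\ell$ consecutive blocks of steps, each with length between $\bar\theta/(10\ell)$ and $\bar\theta/(8\ell)$. Since $1\le|D_t|\le2^\ell$, some block, running from iterate $t_1$ to iterate $t_2$, has $|D_{t_2}|\le2|D_{t_1}|$. Put $t'=t_1+r$. Then $t'<t_2$ and

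$$\tau_{t_2}-\tau_{t'}\ge\bar\theta/(20\ell).$$

Call $S$ good if $S\cap D_{t_2}=\{i\}$ for some $i\in D_{t_1}$. By Lemma 5, at least a fraction $1/(16\ell)$ of the sets are good.

Fix a good $S$. For $t_1\le t\le t_2$ we have $S\cap D_t=\{i\}$, so $\min_{j\in S}u_{t,j}=u_{t,i}<0$. For $t'\le t<t_2$, Lemma 3 then gives $w_{t,i}=0$. So this minimum rises by between $\frac12\eta_t$ and $\frac32\eta_t$ in step $t$. Its total rise from $t'$ to $t_2$ is at least $\bar\theta/(40\ell)$.

*Step 2: a ramp cannot be crossed.* Write $\phi_t=p_{t,S}-u_{t,i}$. By Lemma 3 and (4), each step between $t'$ and $t_2$ lowers $\phi$ by at most

$$2\eta_t<\frac{8R\Lambda}K\le\frac{\alpha\Lambda}{9r}.\tag{9}$$

Let $z$ be the largest multiple of $\Lambda$ with $z\le\phi_{t'}$. We claim that $\phi_t>z-\alpha\Lambda/9$ for $t'\le t\le t_2$.

Suppose the claim first fails at $t+1$. By (9) and $\phi_{t'}\ge z$, we have $t+1-t'>r$. By (9) again, $\phi_t,\dots,\phi_{t-r+1}$ are all below $z$. They are all above $z-\alpha\Lambda/9$, since $t+1$ is the first failure. Together with (8), this shows that $S$ is on a ramp at each of the last $r$ iterates. Lemma 3 now gives

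$$\phi_{t+1}-\phi_t\ge2\eta_t-\tfrac32\eta_t\ge0,$$

a contradiction. Consequently,

$$\phi_{t_2}-\phi_{t'}\ge-2\Lambda\ge-\bar\theta/(80\ell).$$

*Step 3: averaging.* By Steps 1 and 2, each good $p_S$ increases by at least $\bar\theta/(80\ell)$ between $t'$ and $t_2$. Apply part 2 of Lemma 3 to the remaining steps and to the remaining sets. Since $\bar\theta\ge6L$, the mean $\bar p$ increases over the phase by at least

$$\frac1{16\ell}\cdot\frac{\bar\theta}{80\ell}-5\alpha L\ \ge\ \frac{L}{256\ell^2}-5\alpha L=11\alpha L.\qquad\square$$

*Proof of Theorems 1 and 2.* Assume (7). There are at most $T$ phases. Apply Lemma 6 to the complete phases and Lemma 3 to everything else, and then use Lemma 4:

$$\begin{aligned}(\bar p_T-q_T)-(\bar p_0-q_0)&\ge16\alpha L_c-6\alpha\tau_T-T4^{-J}\\&\ge2\alpha\tau_T-8\alpha(\theta_T+\|x_0\|)-T4^{-J}.\end{aligned}$$

Since $8\alpha\le1$ and $|\bar p_0-q_0|\le(M^2+1)\|x_0\|$, we obtain

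$$E(x_T)\ge3M^2-(M^2+2)\|x_0\|+\frac\alpha M\sum_{t<T}\beta_t-T4^{-J}.\tag{10}$$

Let $\epsilon'=\alpha P/(2M^5)$ be the coefficient of $[E]_+$ in $F$. Since $P>M^2$, we have $\epsilon'>\epsilon$, and hence $F\ge\epsilon E$ everywhere. Note also that $\alpha/M\ge\epsilon$ and $\epsilon(M^2+2)\le1$.

For Theorem 2, take $J=\infty$. Then (7) is vacuous, and multiplying (10) by $\epsilon$ gives the result.

For Theorem 1, take $J=N+\ell+2$. Parts 1 and 2 follow from Lemmas 1 and 2. The data have polynomial length, because they are obtained from the rational circuit coefficients by solving triangular linear systems and multiplying matrices.

Consider a run as in part 3. It satisfies

$$\|x_t\|\le1+2\cdot4^N<8\cdot4^N=4^J/(2M^2),$$

so (7) holds. Also $T4^{-J}\le1$. Thus (10) gives

$$E(x_T)\ge2M^2-3+\epsilon\sum_{t<T}\beta_t,$$

which proves the lower bound on $F(x_T)$.

Finally, $E$ is $(M^2+2)$-Lipschitz and $2M^2-3>M^2+2$. So $E>0$ on a neighborhood of the closed unit ball around $x_T$, and there $\partial F/\partial q=-\epsilon'$. Every element of $\partial_1F(x_T)$ therefore has $q$-entry $-\epsilon'$, and so has norm greater than $\epsilon$. □

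**Remark 2.** *For descent rules, such as exact line search, the cap on the step sizes holds automatically. If $F\le1$ at $x_t$ and $x_{t+1}$, then all entries of $u_t$ and $u_{t+1}$ lie in $[-2(M-1),2]$. By Lemma 3, one entry drops by at least $\beta_t/(4r)$. Hence $\beta_t\le8rM$, which is below $2^N$ for large $N$.*

**Remark 3.** *At a kink, Definition 1 allows a combination of $r$ limiting gradients (by taking zero steps), but not an arbitrary Clarke subgradient. Our instance needs this restriction. At $u=0$, a suitable subgradient has zero $v$-block and leads to a minimizer in one step.*

## 3. THE ROLE OF MEMORY

The instances of Theorem 1 are easy for runs with long memory. The following is a direct adaptation of the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [9]. We include it to verify that their method fits Definition 1.

**Proposition 1.** *Let $F$ be 1-Lipschitz and piecewise affine with finitely many pieces. Let $F(x_0)-\inf F\le1$, $0<\epsilon\le1$ and $r=\lceil4/\epsilon^2\rceil$. Then some run with memory $r$, error $0$ and step sizes at most 1 reaches a $(1,\epsilon)$-stationary point within $r\lceil2/\epsilon\rceil$ steps.*

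*Proof.* We work in epochs. An epoch starts at a point $z_0$, with $\Delta_1=0$. For $i=1,\dots,r$, put $z_i=z_{i-1}+\Delta_i$. Since $F$ is piecewise affine, there are $x^i\in[z_{i-1},z_i]$ and $d^i\in\partial_BF(x^i)$ with

$$F(z_i)-F(z_{i-1})\le\langle d^i,\Delta_i\rangle.$$

Let $\Delta_{i+1}$ be the projection of $\Delta_i-r^{-3/2}d^i$ onto the ball of radius $1/r$. The next epoch starts at $z_r$.

Each $-\Delta_i$ is a nonnegative combination of $d^1,\dots,d^{i-1}$ with total weight at most $r^{-1/2}\le\frac12$. So the points $x^i$, taken over all epochs, form a run of the required kind.

The standard regret bound for online gradient descent gives

$$F(z_r)-F(z_0)\le\sum_i\langle d^i,\Delta_i\rangle\le-\Big\|\frac1r\sum_id^i\Big\|+r^{-1/2}.$$

All the points $x^i$ lie within distance 1 of $x^1=z_0$. Unless $x^1$ is $(1,\epsilon)$-stationary, the epoch therefore lowers $F$ by more than $\epsilon/2$. This cannot happen $\lceil2/\epsilon\rceil$ times in a row. □

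Thus, for piecewise affine implicit functions and step sizes in $[0,1]$, the memory needed to guarantee a run of polynomial length is $\epsilon^{-\Theta(1)}$ as $\epsilon\to0$.

## 4. CONCLUSION

Once the active set may change, the implicit gradient method has exponential worst-case complexity on (1) for every choice of step sizes below an exponentially large cap. This holds already for a polynomially conditioned quadratic LL problem with nonnegativity constraints. Momentum bounded away from one does not remove the obstruction, whereas averaging polynomially many gradients does.

The theorem does not cover coordinate-wise step sizes, negative combinations of gradients, or gradients of a randomly perturbed LL problem as in [6, 8]. It would be interesting to determine the smallest UL dimension in which the bound holds, since ours is about $2^{197}$ for $r=1$. The exact memory exponent, which lies between $1/13$ and $2$, also remains open.
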